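# A Short Proof of the Mesh-Independence Principle for Quadratic Penalties in Semilinear Elliptic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grossmann and Winkler studied the quadratic penalization of control bounds in a planar boundary control problem with a monotone semilinear state equation. They showed that near a solution with coercive Hessian the error is of first order in the penalty parameter, uniformly for linear finite elements on fine quasi-uniform meshes of a polygon. We give a simpler proof. The order of convergence follows by adding two variational inequalities. Its uniformity follows from one application of the implicit function theorem, in which the solution operator of the linear problem is the parameter. No adjoint equation, contraction argument or saddle point inequality is used, and no finite element error bound has to be assumed. The same computation gives a matching lower bound when the Lagrange multiplier is nonzero.

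**Keywords:** quadratic penalty, control bounds, semilinear elliptic boundary control, mesh-independence.

## 1. Introduction, problem formulation

For regular problems the error of the quadratic penalty method is expected to be proportional to the penalty parameter $s$. For equality constraints this goes back to Polyak [12]. In optimal control one also wants a constant that stays bounded under mesh refinement. Grossmann and Winkler obtained such estimates for control bounds, first for a linear-quadratic problem [7] and then for the semilinear problem below [6]. Related error bounds for general variational problems, under a second order condition and a constraint qualification, are given by Kanzow and Steck [10]. None of these results is used here.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $y_d\in L^2(\Omega)$ and $\alpha>0$. We consider

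$$
\begin{aligned}
&\frac12\int_\Omega (y-y_d)^2+\frac\alpha2\int_\Gamma u^2\to\min!\\
&\text{subject to}\quad -\Delta y+f(\cdot,y)=0\ \text{ in }\Omega,\qquad \partial_ny+y=u\ \text{ on }\Gamma,\qquad u\in U_{ad},
\end{aligned}\tag{1}
$$

where $U_{ad}:=\{u\in L^2(\Gamma): u_a\le u\le u_b\text{ a.e.}\}$ and $-\infty\le u_a<u_b<\infty$. The function $f(x,y)$ is measurable in $x$, and it is nondecreasing and twice differentiable in $y$. For every $r>0$ there is a constant $L(r)$ with

$$
|D_y^jf(x,t)-D_y^jf(x,t')|\le L(r)\,|t-t'|\qquad\text{for } x\in\Omega,\ |t|,|t'|\le r,\ j=0,1,2.\tag{2}
$$

Finally, $f(\cdot,0)\in L^2(\Omega)$ and $D_yf(\cdot,0),\,D_y^2f(\cdot,0)\in L^\infty(\Omega)$. This is the setting of [6]. The integrability exponent of $f(\cdot,0)$ is left open there, but the states are bounded and satisfy $f(\cdot,y)\in L^2(\Omega)$, which forces $f(\cdot,0)\in L^2(\Omega)$.

The main result of [6] consists of its Theorem 3, for the continuous problem, and its Theorem 6, for the discretization. We prove them as Theorems 1 and 2. Since (1) is not convex, Theorem 2 spells out which discrete solutions are compared, a choice that is implicit in [6].

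The proof in [6] shows that a projected gradient map is a contraction and evaluates this map pointwise at the penalized solution. It then bounds the constraint violation by a local saddle point inequality. For the discretization it assumes finite element rates for the state and the adjoint state and derives an error estimate for the controls. We replace these steps by two observations.

* The projection of the penalized solution $u$ onto $U_{ad}$ is $u+s\nabla J(u)$, where $J$ is the reduced objective. Testing the optimality condition with this point gives the rate at once (Lemma 4).
* The discrete objective depends smoothly on the discrete *linear* solution operators. Hence one ball and one pair of Hessian bounds serve all fine meshes (Lemma 2).

Both devices have classical sources. The first is the usual monotonicity argument for Yosida approximations, see Brezis [2]. The second follows the approach of Brezzi, Rappaz and Raviart [3] to nonlinear Galerkin problems. The compactness argument in Lemma 3 is standard and is essentially the one in [6]. Our contribution is to combine them into a short proof of both theorems.

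## 2. Basics

Put $U:=L^2(\Gamma)$, $V:=H^1(\Omega)$ and $Y:=C(\bar\Omega)$. Norms and inner products without subscript refer to $U$, or to operators on $U$. The bilinear form

$$
a(y,v):=\int_\Omega\nabla y\cdot\nabla v+\int_\Gamma yv
$$

is bounded and $V$-elliptic.

We treat the continuous and the discrete problems together by setting $V_0:=V$. Indices $h>0$ occur only if $\Omega$ is a polygon. In that case $V_h$ is the space of continuous piecewise linear functions on a triangulation of mesh size $h$ from a quasi-uniform family. For $h\ge0$ define $A_h:L^2(\Omega)\to V_h$ and $B_h:U\to V_h$ by

$$
a(A_hg,v)=(g,v)_\Omega,\qquad a(B_hu,v)=(u,v)\qquad\forall v\in V_h.
$$

The state equation asks for $y\in V_h\cap Y$ with

$$
a(y,v)+(f(\cdot,y),v)_\Omega=(u,v)\qquad\forall v\in V_h.\tag{3}
$$

We take two facts from elliptic theory.

**(E1)** If $y\in V$ is a weak solution of a Neumann problem with $\Delta y\in L^2(\Omega)$ and $\partial_ny\in L^2(\Gamma)$, then $y\in H^{3/2}(\Omega)$. See [8, 9], and for polygons also [11, Lemma 2.2].

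**(E2)** For $h=0$ and every $u\in U$, equation (3) has a solution in $V\cap Y$. See [4] and [13, Section 4.2].

By (E1) and the closed graph theorem, $A_0$ and $B_0$ are bounded into $H^{3/2}(\Omega)$, which embeds compactly into $Y$. For $h>0$ the operators have finite rank. Thus all $A_h$ and $B_h$ are compact operators into $Y$.

For $h>0$ a solution of (3) is obtained by minimizing the convex coercive function $\frac12a(y,y)+\int_\Omega\int_0^{y(x)}f(x,t)\,dt\,dx-(u,y)$ on the finite dimensional space $V_h$. For all $h\ge0$ the solution is unique, as one sees by testing with the difference of two solutions and using the monotonicity of $f$. We denote it by $S_hu$ and put

$$
J_h(u):=\frac12\|S_hu-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|^2,\qquad J:=J_0.
$$

The only finite element estimate we need concerns the linear problem. Its proof is standard, compare [11, Theorem 3.3].

**Lemma 1.** *As $h\to0$, we have $A_h\to A_0$ in $\mathcal L(L^2(\Omega),Y)$ and $B_h\to B_0$ in $\mathcal L(U,Y)$.*

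*Proof.* Let $\|g\|_{L^2(\Omega)}+\|u\|\le1$, and put $y:=A_0g+B_0u$ and $y_h:=A_hg+B_hu$. The nodal interpolant $I_hy$ satisfies (see [5])

$$
\|y-I_hy\|_V+\|y-I_hy\|_Y\le c\,h^{1/2}\|y\|_{H^{3/2}(\Omega)}\le c\,h^{1/2}.
$$

Céa's lemma therefore gives $\|y_h-I_hy\|_V\le c\,h^{1/2}$. The inverse inequality [1, Section 4.5] and the Sobolev embedding give $\|v\|_Y\le c\,h^{-1/4}\|v\|_{L^8(\Omega)}\le c\,h^{-1/4}\|v\|_V$ for $v\in V_h$. Hence $\|y_h-y\|_Y\le c\,h^{1/4}$. □

**Lemma 2.**

(i) *Each $J_h$ is of class $C^2$, and $u_k\rightharpoonup u$ implies $S_hu_k\to S_hu$ in $Y$.*

(ii) *If $h_k\to0$ and $u_k\rightharpoonup u$, then $S_{h_k}u_k\to S_0u$ in $Y$.*

(iii) *For every $\bar u\in U$ we have $\nabla J_h(u)\to\nabla J(\bar u)$ and $\nabla^2J_h(u)\to\nabla^2J(\bar u)$ in norm as $(h,u)\to(0,\bar u)$.*

*Proof.* Define $F:Y\to L^2(\Omega)$ by $F(y):=f(\cdot,y)$. By (2), the first order Taylor remainders of $f$ and $D_yf$ are locally uniformly quadratic, and $D^2_yf(\cdot,y)\in L^\infty(\Omega)$ depends continuously on $y\in Y$. So $F$ is of class $C^2$, and the same holds for

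$$
G:\mathcal L(L^2(\Omega),Y)\times Y\times Y\to Y,\qquad G(A,\eta,y):=y+AF(y)-\eta .
$$

Equation (3) is equivalent to $G(A_h,B_hu,y)=0$.

Fix an index $\bar h\ge0$ and a control $\bar u$. Put $\bar y:=S_{\bar h}\bar u$ and $q:=D_yf(\cdot,\bar y)\ge0$. At $(A_{\bar h},B_{\bar h}\bar u,\bar y)$ the derivative of $G$ with respect to $y$ is $z\mapsto z+A_{\bar h}(qz)$, a compact perturbation of the identity. An element $z$ of its kernel lies in $V_{\bar h}$ and satisfies $a(z,z)=-(qz,z)_\Omega\le0$, so $z=0$. By the Fredholm alternative the derivative is invertible.

The implicit function theorem and the uniqueness of the state now give a $C^2$ map $\Phi$, defined on a neighborhood of $(A_{\bar h},B_{\bar h}\bar u)$, such that

$$
S_hu=\Phi(A_h,B_hu)
$$

whenever $(A_h,B_hu)$ lies in that neighborhood. For these $h$ and $u$ we have $J_h(u)=\mathcal J(A_h,B_h,u)$, where

$$
\mathcal J(A,B,u):=\frac12\|\Phi(A,Bu)-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2
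$$

is of class $C^2$ jointly in $(A,B,u)$. Keeping $h=\bar h$ shows that $J_{\bar h}\in C^2$. Taking $\bar h=0$ and using Lemma 1 proves (iii).

Finally let $u_k\rightharpoonup\bar u$. Then $B_{\bar h}u_k\to B_{\bar h}\bar u$ by compactness. If $h_k\to0$, Lemma 1 also gives $B_{h_k}u_k\to B_0\bar u$. The remaining assertions follow from the continuity of $\Phi$. □

## 3. The quadratic penalty method

Let $\Pi$ be the metric projection of $U$ onto $U_{ad}$. For $s>0$ put

$$
W(u;s):=\frac1{2s}\|u-\Pi u\|^2 .
$$

If $u_a=-\infty$, this is the penalty $\frac1{2s}\int_\Gamma\max^2\{0,u-u_b\}$ of [6]. Let $W(\cdot\,;0)$ be $0$ on $U_{ad}$ and $+\infty$ elsewhere. For $h,s\ge0$ we consider

$$
J_h(u;s):=J_h(u)+W(u;s)\to\min!\qquad u\in U.\tag{$P_{h,s}$}
$$

Thus $(P_{0,0})$ is problem (1). As in [6], the controls are not discretized.

A local solution $v\in U_{ad}$ of $(P_{h,0})$ satisfies

$$
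(\nabla J_h(v),w-v)\ge0\qquad\forall w\in U_{ad},\tag{4}
$$

and its Lagrange multiplier for the control bounds is $-\nabla J_h(v)$. For $s>0$, a local solution $u$ of $(P_{h,s})$ is also a local minimizer of $w\mapsto J_h(w)+\frac1{2s}\|w-\Pi u\|^2$, because this function majorizes $J_h(\cdot\,;s)$ and agrees with it at $u$. Hence

$$
\Pi u=u+s\nabla J_h(u).\tag{5}
$$

We first prove convergence without a rate.

**Lemma 3.** *Let $Q\subset U$ be closed and convex with $Q\cap U_{ad}\neq\emptyset$. Each $J_h(\cdot\,;s)$ attains its minimum on $Q$. Let $(h_k,s_k)\to(0,0)$, and let $u_k$ minimize $J_{h_k}(\cdot\,;s_k)$ on $Q$. Then $\{u_k\}$ is bounded, and every weakly convergent subsequence converges strongly to a minimizer of $J$ on $Q\cap U_{ad}$.*

*Proof.* We have $J_h(u;s)\ge\frac\alpha2\|u\|^2$, and $J_h(\cdot\,;s)$ is weakly sequentially lower semicontinuous by Lemma 2(i). So minimizers exist. For every $w\in Q\cap U_{ad}$,

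$$
J_{h_k}(u_k)+W(u_k;s_k)\le J_{h_k}(w)\to J(w).
$$

Therefore $\{u_k\}$ is bounded and $\|u_k-\Pi u_k\|\to0$. If $u_k\rightharpoonup\bar u$ along a subsequence, it follows that $\bar u\in Q\cap U_{ad}$. The tracking terms converge by Lemma 2(ii), so along this subsequence

$$
J(\bar u)\le\liminf J_{h_k}(u_k)\le\limsup J_{h_k}(u_k)\le J(w).
$$

Thus $\bar u$ is a minimizer. The choice $w=\bar u$ gives $\|u_k\|\to\|\bar u\|$, and hence $u_k\to\bar u$. □

For the rate we use the second order condition of [6] at a local solution $\bar u$ of (1). We write $\bar\lambda:=-\nabla J(\bar u)$ for its multiplier.

**Assumption 1.** *There is a $\delta>0$ with $(\nabla^2J(\bar u)w,w)\ge\delta\|w\|^2$ for all $w\in U$.*

Under this assumption put

$$
\mu:=\frac\delta2,\qquad M:=\|\nabla^2J(\bar u)\|+\frac\delta2,\qquad \kappa:=\frac M\mu>1 .
$$

By Lemma 2(iii) we can fix $h_1>0$ and a closed ball $N$ of positive radius centered at $\bar u$ such that

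$$
\|\nabla^2J_h(u)-\nabla^2J(\bar u)\|\le\frac\delta2,\qquad\|\nabla J_h(u)\|\le\|\bar\lambda\|+1\qquad\text{for }u\in N,\ 0\le h\le h_1.\tag{6}
$$

The following lemma contains the whole error analysis.

**Lemma 4.** *Let Assumption 1 hold, and let $0\le h\le h_1$ and $s>0$. Suppose that $v\in N\cap U_{ad}$ satisfies (4) and that $u\in N$ satisfies (5). Then, with $\lambda:=-\nabla J_h(v)$,*

$$
\frac{\|\lambda\|\,s}{1+Ms}\le\|u-v\|\le\kappa\,\|\lambda\|\,s .
$$

*Proof.* Put $e:=u-v$ and $d:=\nabla J_h(u)-\nabla J_h(v)=\int_0^1\nabla^2J_h(v+te)e\,dt$. By (6),

$$
(d,e)\ge\mu\|e\|^2,\qquad\|d\|\le M\|e\|.
$$

The projection inequality $(u-\Pi u,v-\Pi u)\le0$ together with (5), and inequality (4) with $w=\Pi u$, give

$$
(\nabla J_h(u),\Pi u-v)\le0,\qquad-(\nabla J_h(v),\Pi u-v)\le0 .
$$

We add these inequalities and insert $\Pi u-v=e+s(d-\lambda)$, which is (5). The result is $(d,e)+s\|d\|^2\le s(d,\lambda)$. Hence

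$$
\mu\|e\|^2\le s\,M\|e\|\,\|\lambda\|,
$$

which is the upper bound. The lower bound follows from $v\in U_{ad}$, since

$$
\|e\|\ge\|u-\Pi u\|=s\|\lambda-d\|\ge s\|\lambda\|-sM\|e\|.\qquad\square
$$

**Theorem 1.** *Let $s_k>0$ with $s_k\to0$, and let $u_k$ be global solutions of $(P_{0,s_k})$. Then $\{u_k\}$ is bounded, and every weakly convergent subsequence $\{u_k\}_{k\in\mathcal K}$ converges strongly to a global solution $\bar u$ of (1). If $\bar u$ satisfies Assumption 1, then there is an $s_0>0$ such that*

$$
\frac{\|\bar\lambda\|\,s_k}{1+Ms_k}\le\|u_k-\bar u\|\le\kappa\,\|\bar\lambda\|\,s_k\qquad\text{for all }k\in\mathcal K\text{ with }s_k\le s_0 .
$$

*Proof.* The first assertion is Lemma 3 with $Q=U$ and $h_k=0$. It shows that $u_k\notin N$ for only finitely many $k\in\mathcal K$. Choose $s_0>0$ below the corresponding values $s_k$, and apply Lemma 4 with $h=0$ and $v=\bar u$. □

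**Remark 1.** In [6, Theorem 3] the upper bound is stated as $\frac2{1-\sigma}\|\bar\lambda\|s_k$ with some $\sigma\in(0,1)$. This follows by taking $\sigma:=\frac{\kappa-1}{\kappa+1}$, for which $\frac2{1-\sigma}=\kappa+1$. The lower bound shows that the order is exactly one if $\bar\lambda\ne0$.

## 4. Finite-element discretization

The ball and the constants in Lemma 4 do not depend on $h$. It only remains to show that the ball contains the discrete solutions.

**Theorem 2.** *Let $\Omega$ be a polygon with quasi-uniform triangulations as in Section 2, and let $\bar u$ be a local solution of (1) that satisfies Assumption 1. There are $h_0,s_0>0$ with the following property. For all $0<h\le h_0$ and $0<s\le s_0$, each of the problems $(P_{h,0})$ and $(P_{h,s})$ has exactly one local solution in $N$. These solutions, denoted by $\bar u_h$ and $u_h(s)$, satisfy*

$$
\|u_h(s)-\bar u_h\|\le C\,s,\qquad C:=\kappa\,(\|\bar\lambda\|+1),
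$$

*where $C$ is independent of $h$ and $s$. Moreover, $\bar u_h\to\bar u$ as $h\to0$.*

*If $\bar u$ is the only global solution of (1), then $h_0$ and $s_0$ can be chosen so that $\bar u_h$ and $u_h(s)$ are the unique global solutions of their problems.*

*Proof.* Let $0\le h\le h_1$ and $s\ge0$. By (6), $J_h$ is strictly convex on $N$, and $W(\cdot\,;s)$ is convex. So $J_h(\cdot\,;s)$ has exactly one minimizer $u_h(s)$ on $N$, and every local solution of $(P_{h,s})$ in $N$ coincides with it. In particular, $u_0(0)=\bar u$.

Lemma 3 with $Q=N$ gives $u_h(s)\to\bar u$ as $(h,s)\to(0,0)$. Hence there are $h_0\in(0,h_1]$ and $s_0>0$ such that $u_h(s)$ is an interior point of $N$ for $0\le h\le h_0$ and $0\le s\le s_0$. It is then a local solution of $(P_{h,s})$. Put $\bar u_h:=u_h(0)$. Lemma 4 and (6) yield

$$
\|u_h(s)-\bar u_h\|\le\kappa\,\|\nabla J_h(\bar u_h)\|\,s\le C\,s .
$$

If $\bar u$ is the only global solution of (1), Lemma 3 with $Q=U$ shows that all global solutions of $(P_{h,s})$ lie in $N$ for small $h,s\ge0$. They therefore coincide with $u_h(s)$. □

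**Remark 2.** The proof of [6, Theorem 6] concerns solutions $\bar u_h$ that converge to $\bar u$ and solutions $u_h(s)$ close to $\bar u_h$. These are the solutions in Theorem 2. Some pairing of this kind is necessary: if $(P_{h,0})$ has two different solutions, $u_h(s)$ cannot converge to both. The finite element rates postulated in [6, Assumption 2] were not needed.
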